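# Tensor completion with too many factors: Confidence intervals, exact risk and a spin-glass constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares for noisy symmetric tensor completion when the fitted CP rank $r+k$ exceeds the true rank $r$. For $k=0$, Cai, Poor and Chen obtained valid confidence intervals and the squared error $6\sigma^2dr/p$. We show that the best incoherent fit with $k$ spare components has squared error $(6+o(1))(r+\gamma k)\sigma^2d/p$, where $\gamma=2.7456\ldots$ is the squared ground-state energy of the spherical 3-spin glass. The spare components neither split a true factor nor diverge. As a result, the confidence intervals for the true factors keep their nominal average coverage, whereas that of nominal 95% intervals for tensor entries tends to 76.3% as $k$ grows. The main ingredient is a determination of the best rank-$k$ approximation of a Gaussian tensor for every fixed $k$.

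## 1 Introduction

### 1.1 Noisy tensor completion

Tensor completion asks for a multiway array to be reconstructed from a small sample of noisy entries. In the symmetric canonical polyadic (CP) model, the unknown tensor and the data are
$$T^\star=\sum_{j=1}^r(u_j^\star)^{\otimes3}\in\mathbb R^{d\times d\times d},\qquad T^{\sf obs}_{\mathbf i}=T^\star_{\mathbf i}+E_{\mathbf i},\quad \mathbf i=(i_1,i_2,i_3)\in\Omega .$$
Let $\mathcal P_\Omega$ set the entries outside $\Omega$ to zero. A factor matrix $U=[u_1,u_2,\ldots]$ is fitted by minimizing
$$f(U):=\Big\|\mathcal P_\Omega\Big(\sum_j u_j^{\otimes3}-T^{\sf obs}\Big)\Big\|_F^2 .$$

### 1.2 Review: inference with known rank

Cai, Poor and Chen [CPC20] analyzed the gradient method of [CLPC19] for this loss, with exactly $r$ columns. They proved that its errors are approximately Gaussian, and gave plug-in confidence intervals for the entries of the factors and of the tensor. With sampling rate $p$ and noise variance $\sigma^2$, the squared error is $(6+o(1))\sigma^2dr/p$. Each of the $dr$ parameters thus costs $6\sigma^2/p$.

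### 1.3 Inference with an overspecified rank

A user who is unsure of the rank will often add a few components to be safe. *What then becomes of the intervals, and of the constant $6r$?*

Counting parameters does not answer this, because $T^\star$ is a singular point of the larger model. A spare component can fit noise on its own. It can also split a true factor, as in
$$\tfrac12(u+w)^{\otimes3}+\tfrac12(u-w)^{\otimes3}=u^{\otimes3}+3\,{\sf sym}(u\otimes w\otimes w).$$
Splitting would replace the relative error of the factor by its square root, as happens in overfitted mixtures [Che95]. Several spare components can combine the two behaviors, or diverge while nearly cancelling each other [dSL08]. Fitting noise directly and splitting both lower the loss by order $\sigma^2d$. Only sharp constants can tell which configuration least squares selects.

### 1.4 Main contributions and insights

Let $z=1.8169\ldots$ be the unique positive root of the equation below, and define $\gamma$ by
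$$\log(1+z)=\frac{z(3+z)}{3(1+z)},\qquad \gamma:=\frac{(3+z)^2}{3(1+z)}=2.7456\ldots \tag{1}$$
We prove the following for every fixed number $k$ of spare components.

1. *The true factors are unaffected.* Their estimates have the same first-order expansion as with known rank. The spare factors are asymptotically orthogonal, of equal length, and have Gaussian coordinates.
2. *Factor intervals survive, but entry intervals do not in general.* We compute the limiting average coverage of both.
3. *A spare component costs $\gamma$ times as much as a true one.* Since $\gamma>2$, Akaike's criterion selects the largest rank on offer.

Section 2 gives the model, Section 3 the results, and Section 4 related work. Section 5 proves the theorems, with the Gaussian estimates and auxiliary lemmas deferred to the appendix. Section 6 discusses limitations.

### 1.5 Notation

Limits are taken as $d\to\infty$ with $r,k$ fixed, and $\ell:=\log d$. "With high probability" means with probability $1-o(1)$. A vector or tensor written $o(a)$ has Euclidean norm $o(a)$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix or tensor, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest row norm.

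The operator ${\sf sym}$ averages over permutations of the three modes, $M^{\otimes3}$ applies a matrix $M$ to each mode, and $\times_m$ contracts mode $m$. The multilinear rank of a symmetric tensor $A$ is the rank of its matricization ${\sf unfold}(A)$. We set ${\sf Gram}(A):={\sf unfold}(A){\sf unfold}(A)^\top$. Finally, $\Pi_W$ is the orthogonal projection onto $W$, $\chi_{\mathbf i}:=\mathbb 1\{\mathbf i\in\Omega\}$, and ${\sf e}(t):=\exp(\sqrt{-1}\,t)$.

## 2 Models and assumptions

**Assumption 1 (Random sampling).** The set $\Omega$ is symmetric and contains the triples $i_1\le i_2\le i_3$ independently with probability $p$.

**Assumption 2 (Random noise).** The tensor $E$ is symmetric and independent of $\Omega$. Its entries with $i_1\le i_2\le i_3$ are independent, with mean zero, variance $\sigma^2>0$ and sub-Gaussian norm $O(\sigma)$.

**Assumption 3 (Incoherence and conditioning).** We have $r\ge1$ and $\|u_j^\star\|^3\asymp\lambda$ for all $j$. The unit vectors $\bar u_j:=u^\star_j/\|u^\star_j\|$ obey $\|\bar u_j\|_\infty\lesssim d^{-1/2}$ and $\langle\bar u_j,\bar u_m\rangle=o(1)$ for $j\ne m$.

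Put $V:={\rm span}(U^\star)$ and $\nu^2:=6\sigma^2d/p$. We assume throughout that
$$p\ge\frac{\log^{20}d}{d^{3/2}},\qquad \frac{\nu^2}{\lambda^2}\le\frac{\min\{1,dp\}}{\log^{20}d}. \tag{2}$$
The first condition is that of [CPC20] with a larger power of the logarithm. Given the first, the second follows from their noise condition.

As is usual for least squares with missing data, we restrict the fit to incoherent column spaces:
$$\mathcal F_k:=\big\{U\in\mathbb R^{d\times(r+k)}:\ \|x\|_\infty\le \ell\|x\|/\sqrt d\ \text{ for all }x\in{\rm span}(U)\big\}.$$
This set is closed. It places no restriction on the lengths of the factors or the angles between them, so it permits both splitting and divergence.

Fix any positive sequence $\varepsilon_d\to0$. A *least-squares fit* is any $U\in\mathcal F_k$ with $f(U)\le\inf_{\mathcal F_k}f+\varepsilon_d\sigma^2d$. We write $T:=\sum_ju_j^{\otimes3}$.

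## 3 Main results

Theorems 1–3 hold under Assumptions 1–3 and (2), with high probability, simultaneously for all least-squares fits.

### 3.1 Distributional guarantees for overspecified fits

Define the standardized noise vectors and the normalized true rows
$$\zeta_j:=(2\sigma^2p)^{-1/2}\,\mathcal P_\Omega(E)\times_1\bar u_j\times_2\bar u_j\in\mathbb R^d,\qquad x_i:=(\sqrt d\,\bar u_{j,i})_{j\le r}\in\mathbb R^r .$$

**Theorem 1 (Fitted factors).** *The infimum of $f$ over $\mathcal F_k$ is attained. The columns of a least-squares fit can be ordered so that, for some orthonormal $w_1,\dots,w_k\in V^\perp$,*
$$u_j-u_j^\star=\frac{\sqrt{2\sigma^2/p}}{\|u_j^\star\|^2}\big(\zeta_j+o(\sqrt d)\big)\quad(j\le r),\qquad u_{r+j}=(\sqrt\gamma\,\nu)^{1/3}\big(w_j+o(1)\big)\quad(j\le k). \tag{3}$$
*Moreover, for every fixed bounded Lipschitz $\varphi$ and $N\sim\mathcal N(0,I_{r+k})$,*
$$\frac1d\sum_i\varphi\big(x_i,(\zeta_{j,i})_{j\le r},(\sqrt d\,w_{j,i})_{j\le k}\big)=\frac1d\sum_i\mathbb E\,\varphi(x_i,N)+o(1). \tag{4}$$

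The leading error of the first $r$ factors does not depend on $k$. It agrees with the Gaussian term of [CPC20].

### 3.2 Confidence intervals

We apply the procedure of [CPC20] to all $r+k$ columns. Let $\widetilde U:=[u_j\otimes u_j]_j$, and let $D_i$ be the $d^2\times d^2$ diagonal matrix with entries $p^{-1}\chi_{i,a,b}(T^{\sf obs}-T)^2_{i,a,b}$. Set
$$\Sigma_i:=\frac2p(\widetilde U^\top\widetilde U)^{-1}\widetilde U^\top D_i\widetilde U(\widetilde U^\top\widetilde U)^{-1},\qquad v_{\mathbf i}:=\sum_{\rm cyclic}\widetilde U_{(i_2,i_3),:}\,\Sigma_{i_1}\widetilde U_{(i_2,i_3),:}^\top .$$
With $q_\alpha:=\Phi^{-1}(1-\alpha/2)$, the intervals are $[u_{j,i}\pm q_\alpha\sqrt{(\Sigma_i)_{jj}}]$ and $[T_{\mathbf i}\pm q_\alpha\sqrt{v_{\mathbf i}}]$. The formula in [CPC20] differs for triples with a repeated index, but these form a vanishing fraction.

Write $\omega(a,b,c):=\sum_j(a_j^2b_j^2+b_j^2c_j^2+c_j^2a_j^2)$. For independent $N\sim\mathcal N(0,1)$ and $g,g',g''\sim\mathcal N(0,I_k)$, define
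$$\Psi_k(s):=\mathbb P\Big\{\Big|\sqrt s\,N+\sqrt{3\gamma}\sum_{j\le k}g_jg_j'g_j''\Big|\le q_\alpha\sqrt{s+\omega(g,g',g'')}\Big\}.$$

**Theorem 2 (Coverage).** *Fix $\alpha\in(0,1)$.*

*(a) For each $j\le r$, a fraction $1-\alpha+o(1)$ of the intervals for the entries of $u^\star_j$ cover their targets.*

*(b) If $k\ge1$, the fraction of intervals for the entries of $T^\star$ that cover their targets is*
$$d^{-3}\sum_{\mathbf i}\Psi_k\big(\omega(x_{i_1},x_{i_2},x_{i_3})\big)+o(1).$$

By the central limit theorem and the law of large numbers, $\Psi_k(s)\to2\Phi(q_\alpha/\sqrt\gamma)-1$ as $k\to\infty$, uniformly for bounded $s$. For $\alpha=0.05$ this limit is $0.763$. The plug-in variance does grow with $k$, but it accounts for only a fraction $1/\gamma$ of the additional squared error.

### 3.3 Back to estimation: the exact $\ell_2$ risk

**Theorem 3 (Risk and loss).** *A least-squares fit obeys*
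$$\|T-T^\star\|_F^2=\big(r+\gamma k+o(1)\big)\frac{6\sigma^2d}{p},\qquad f(U^\star)-f(U)=\big(r+\gamma k+o(1)\big)\,6\sigma^2d .$$

By (3), deleting the components with $\|u_j\|^3\le2\nu$ restores the error $(r+o(1))\nu^2$ without refitting. The theorem also gives the critical penalty for selecting the rank.

**Corollary 1 (Rank selection).** *Fix $M>r$ and $c>0$. Let $\hat r$ minimize $\inf f/(6\sigma^2)+c\,md$ over $1\le m\le M$, where the infimum is over $m$-column matrices obeying the incoherence constraint above. With high probability, $\hat r=r$ if $c>\gamma$, and $\hat r=M$ if $c<\gamma$.*

Since $f$ counts a typical observation six times, Akaike's criterion corresponds to $c=2$.

Behind these results is a statement about pure noise, which needs no incoherence constraint. Let $G$ be the symmetric Gaussian tensor with $\langle G,A\rangle\sim\mathcal N(0,\|A\|_F^2)$ for every symmetric $A$.

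**Theorem 4 (Low-rank approximation of noise).** *Fix $k\ge1$. With high probability,*
$$\sup_X\big(\|G\|_F^2-\|G-X\|_F^2\big)=(\gamma k+o(1))\,d,$$
*whether $X$ ranges over sums of $k$ cubes $a_j^{\otimes3}$ or over all symmetric tensors of multilinear rank at most $k$. In the first case the supremum is attained, and the optimal vectors $a_j/(\gamma d)^{1/6}$ are asymptotically orthonormal.*

## 4 Prior art

After [CPC20], Ma and Xia [MX24] obtained efficient inference for general linear forms in Tucker models of known rank. For overspecified tensor rank, the guarantees we know of, such as [LZ24], give the order of the error but not its constant. Overfactoring in CP models has been studied numerically [TB06]. For matrix factor models it is treated in [MW15, BC20], where random matrix theory describes the spare factors. In fixed dimension, likelihood ratios at singular points are governed by tangent cones [Drt09]. Best low-rank tensor approximations can fail to exist on sets of positive measure [dSL08].

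The case $k=1$ of Theorem 4 is the known ground-state energy of the spherical 3-spin glass [ABC13, Sub17, CS17]. It enters the theory of tensor PCA in [MR14, JLM20], and complex analogues appear in [DM24]. Azaïs, Dalmao and De Castro [ADD26] obtain non-asymptotic error bounds at higher rank by reduction to the rank-one supremum. Coupled copies of a spherical spin glass [Ko20] correspond to diagonal cores in Section 5.1. We need a sharp bound for all cores, together with its equality cases, and we have not found either in the literature.

Several ideas in the proofs are borrowed. Bounding a ground state through the free energy of a band around it is Subag's TAP method [Sub23]; we use a matrix-valued band adapted to the core. Lemma 6 is an argument of Talagrand [Tal03]. Lemma 1 is essentially known [Sub17, HS23], and our short proof uses Ehrhard's inequality as in [PV18]. Lemma 2 is Lindeberg's method [Cha05]. Lemma 4 rests on the convexity discovered by Kempf and Ness [KN79].

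## 5 Analysis

We use one result from spin-glass theory.

**Fact 1** ([Sub17, CS17]; the closed form (1) is from [CS17]). *In probability, $d^{-1/2}\max_{\|x\|=1}\langle G,x^{\otimes3}\rangle\to\sqrt\gamma$.*

For a symmetric third-order tensor this maximum equals $\|G\|$.

Rescale the data so that $6\sigma^2=p$, and hence $\nu=\sqrt d$. Put
$$\xi:=p^{-1}\mathcal P_\Omega(E),\qquad\langle A,A'\rangle_\Omega:=p^{-1}\langle\mathcal P_\Omega A,A'\rangle,\qquad\Delta:=T-T^\star .$$
Then $\zeta_j=\sqrt3\,\xi\times_1\bar u_j\times_2\bar u_j$, and least squares maximizes
$$J(U):=\frac{f(U^\star)-f(U)}{6\sigma^2}=2\langle\xi,\Delta\rangle-\|\Delta\|_\Omega^2 .$$

### 5.1 A more general theorem on Gaussian tensors

In Theorem 5 and Lemma 1, $V$ may be any subspace of fixed dimension $r\ge0$. Let $B$ be an orthonormal basis of $V$, and let $\mathcal Q_k$ consist of the $d\times k$ matrices with orthonormal columns in $V^\perp$.

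A *core* is a symmetric tensor $C$ on $\mathbb R^{r+k}$ with $\|C\|_F=1$. For $Y\in\mathbb R^{d\times k}$, write $C[Y]:=[B,Y]^{\otimes3}C$. Let $\rho(C)$ be the lower right $k\times k$ block of ${\sf Gram}(C)$, and let $t_1,\dots,t_k$ be the eigenvalues of $k\rho(C)$. Define
$$y_0:=\frac{z}{\sqrt{3(1+z)}},\qquad\phi(t):=\frac{y_0^2}2+\frac12\log\big(1+z\max\{1,t\}\big)+\frac{z\min\{1,t\}}{2(1+z)},\qquad\mathcal E(C):=\frac{\sum_a\phi(t_a)}{y_0\sqrt k}.$$
We set $\mathcal E:=0$ if $k=0$.

By (1), $\phi(1)=y_0\sqrt\gamma$. Also $\phi(t)\le\phi(1)+\frac{z}{2(1+z)}(t-1)$, strictly for $t>1$, and $\sum_at_a\le k$. Therefore
$$\mathcal E(C)\le\sqrt{\gamma k},\quad\text{with equality if and only if }k\rho(C)=I_k. \tag{5}$$

For $b\in\mathbb C^d$, a matrix $Q$ with $d$ rows and a real vector $\theta$, measure the departure of $Q$ from Gaussianity by
$$\mathcal D_{b,\theta}(Q):=\Big|\frac1d\sum_ib_i\big\{{\sf e}(\sqrt d\,Q_{i,:}\theta)-e^{-\|\theta\|^2/2}\big\}\Big| .$$

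**Theorem 5 (General cores).** *Fix $k\ge1$ and a core $C$.*

*(a) For fixed $t\in(0,1)$,*
$$\mathbb P\Big\{\max_{Q\in\mathcal Q_k}\langle G,C[Q]\rangle\ge(\mathcal E(C)+t)\sqrt d\Big\}\le e^{-y_0td+o(d)} .$$

*(b) For all $\theta\in\mathbb R^k$ and $\epsilon>0$ there is $\eta>0$ with the following property. For any deterministic $b$ with $\|b\|_\infty\le1$, with high probability uniformly in $b$, every $Q\in\mathcal Q_k$ with $\mathcal D_{b,\theta}(Q)\ge\epsilon$ has $\langle G,C[Q]\rangle\le(\mathcal E(C)-\eta)\sqrt d$.*

**Lemma 1.** *With high probability some $Q=[w_1,\dots,w_k]\in\mathcal Q_k$ obeys $\|Q\|_{2,\infty}\lesssim\sqrt{\ell/d}$ and $\sum_j\langle G,w_j^{\otimes3}\rangle\ge(k\sqrt\gamma-o(1))\sqrt d$.*

**Lemma 2.** *Let $\mathcal A$ be a nonempty deterministic set of symmetric tensors with multilinear rank $O(1)$, $\|A\|_F\lesssim1$ and $\|A\|_\infty\lesssim\ell^3d^{-3/2}$. Put $S(\cdot):=d^{-1/2}\sup_{A\in\mathcal A}\langle\cdot,A\rangle$. For fixed $a\in\mathbb R$ and $\epsilon>0$,*
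$$\mathbb P\{S(\xi)\ge a+\epsilon\}\le\mathbb P\{S(G)\ge a\}+o(1),$$
*and the same holds with $\xi$ and $G$ interchanged.*

These three results are proved in Appendix A. By Lemma 2, Lemma 1 also holds for $\xi$. Likewise, with high probability,
$$\langle\xi,C[Q]\rangle\le(\mathcal E(C)+o(1))\sqrt d\quad\text{for all cores }C\text{ and }Q\in\mathcal Q_k\text{ with }\|Q\|_{2,\infty}\le\ell/\sqrt d. \tag{6}$$
To obtain uniformity in $C$, first apply Lemma 2 to the whole class. Since $\|G\|\lesssim\sqrt d$, the left side is $O(\sqrt d)$, and hence $O(\sqrt d)$-Lipschitz in $C$. Then apply Theorem 5(a) and Lemma 2 on a finite net of cores, and use the continuity of $\mathcal E$. For $k=0$, (6) follows from Chebyshev's inequality. For $G$, (6) holds without any restriction on $\|Q\|_{2,\infty}$.

### 5.2 Proof of the risk formula

For $h=(h_1,\dots,h_r)$, let $L(h):=\sqrt3\sum_j{\sf sym}(h_j\otimes\bar u_j\otimes\bar u_j)$. When all $h_j\in V^\perp$,
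$$\|L(h)\|_F^2=(1+o(1))\sum_j\|h_j\|^2,\qquad\|L(h)\|_\infty\lesssim\frac{\|L(h)\|_F}d,\qquad\langle\xi,L(h)\rangle=\sum_j\langle\zeta_j,h_j\rangle. \tag{7}$$

**Lemma 3.** *With high probability, the following hold for all symmetric $A,A'$ of multilinear rank at most $2r+k$ and all $h\in(V^\perp)^r$.*

*(i) $|\langle A,A'\rangle_\Omega-\langle A,A'\rangle|\lesssim\sqrt{d\ell/p}\,\|A\|_\infty\|A'\|_F+(d\ell/p)\|A\|_\infty\|A'\|_\infty$.*

*(ii) $|\langle\xi,A\rangle|\lesssim\sqrt{d\ell}\,(\|A\|_\Omega+\|A\|_F/d)$.*

*(iii) Each fiber $(i_1,i_2,\cdot)$ has $O(dp+\ell)$ observed entries, and $\|L(h)\|_\Omega=(1+o(1))\|L(h)\|_F$.*

*(iv) $\|\zeta_j\|_\infty+\|\Pi_V\zeta_j\|\lesssim\sqrt\ell$ and $\|\zeta_j\|^2=(1+o(1))d$.*

The proof is in Appendix B.1. We work on the events of Lemma 3, of Lemma 1 for $\xi$, and of (6) for each of the values $0,\dots,k$. None of these events depends on $U$.

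**Step 1: a crude bound.** Let $U\in\mathcal F_k$ satisfy $J(U)\ge-d\ell$. Lemma 3(ii) gives $\|\Delta\|_\Omega^2\lesssim d\ell+\|\Delta\|_F^2/d^2$. Lemma 3(i) then gives $\|\Delta\|_F^2\lesssim d\ell+(d\ell/p)\|\Delta\|_\infty^2$. By incoherence, $\|\Delta\|_\infty\lesssim\ell^3d^{-3/2}(\lambda+\|\Delta\|_F)$. Hence, by (2), $\delta:=\|\Delta\|_F/\lambda$ obeys
$$\delta^2\lesssim\frac{d\ell}{\lambda^2}+\frac{\ell^7}{d^2p}\lesssim\frac{\min\{1,dp\}}{\ell^{19}}. \tag{8}$$

**Step 2: decomposing the error.** Let $W:={\rm span}(U)$ and $W_0:=W\cap V^\perp$. We have $\|\Pi_{W^\perp}{\sf unfold}(T^\star)\|_F\le\|\Delta\|_F$, and the $r$ nonzero singular values of ${\sf unfold}(T^\star)$ are of order $\lambda$. Thus $\|\Pi_{W^\perp}\Pi_V\|\lesssim\delta$. In particular $\dim W\ge r$.

The space $W$ is the orthogonal sum of $\Pi_WV$ and $W_0$, so $\dim W_0\le k$. Moreover $\Pi_WV$ is the graph of a linear map $H:V\to(V\oplus W_0)^\perp$ with $\|H\|\lesssim\delta$. Extend $H$ by zero on $V^\perp$, and let $\Pi:=\Pi_{V\oplus W_0}$. Then $x=(I+H)\Pi x$ for all $x\in W$. With $X:=\Pi^{\otimes3}\Delta$, this gives $T=(I+H)^{\otimes3}(T^\star+X)$. Expanding,
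$$\Delta=L(h)+X+R,\qquad h_j:=\sqrt3\,\|u_j^\star\|^2Hu_j^\star,\qquad\langle L(h),X\rangle=0 .$$
Here $R$ collects the terms in which $H$ acts at least twice on $T^\star$ or at least once on $X$.

For a unit vector $v\in V$, both $v$ and $v+Hv\in W$ are incoherent, so $\|Hv\|_\infty\lesssim\ell/\sqrt d$. Expand $R$ in orthonormal bases of $V$ and $W_0$. It becomes a sum of $O(1)$ tensors $a\otimes b\otimes c$, up to the order of the modes, with
$$\|a\|\|b\|\lesssim\delta\|\Delta\|_F,\qquad\|c\|\le1,\qquad\|c\|_\infty\lesssim\ell/\sqrt d. \tag{9}$$
The fiber bound in Lemma 3(iii) and (8) give
$$\|R\|_F^2+\|R\|_\Omega^2\lesssim\delta^2\|\Delta\|_F^2\,\frac{\ell^2(dp+\ell)}{dp}\lesssim\ell^{-16}\|\Delta\|_F^2 .$$
By Lemma 3(ii), $\langle\xi,R\rangle=o(\sqrt d)\|\Delta\|_F$.

Next, $\|X\|_\infty\lesssim\ell^3d^{-3/2}\|X\|_F$. By Lemma 3(i), (7) and (2), the quantities $\|X\|_\Omega^2$ and $\langle X,L(h)\rangle_\Omega$ differ from their Euclidean counterparts by $o(\|\Delta\|_F^2)$. Together with Lemma 3(iii), this yields
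$$\|\Delta\|_\Omega^2=(1+o(1))\|\Delta\|_F^2=(1+o(1))\Big(\sum_j\|h_j\|^2+\|X\|_F^2\Big). \tag{10}$$
Using (7) and Lemma 3(iv), we conclude that
$$J(U)=rd-\sum_j\|h_j-\zeta_j\|^2+2\langle\xi,X\rangle-\|X\|_F^2+o(d+\|\Delta\|_F^2). \tag{11}$$

**Step 3: an upper bound.** Write $X=\|X\|_F\,C[Q]$, where $Q$ is an orthonormal basis of $W_0$. By (6),
$$J(U)\le\big(r+\mathcal E(C)^2\big)d-\sum_j\|h_j-\zeta_j\|^2-\big(\|X\|_F-\mathcal E(C)\sqrt d\big)^2+o(d+\|\Delta\|_F^2). \tag{12}$$
By (5), $\mathcal E(C)^2\le\gamma\dim W_0$. If $J(U)\ge0$, then (10) and (12) force $\|\Delta\|_F^2=O(d)$, so the last term is $o(d)$.

**Step 4: a matching competitor.** Take $w_1,\dots,w_k$ from Lemma 1 applied to $\xi$, and put
$$h_j=\Pi_{V^\perp}\zeta_j,\qquad u_j=u_j^\star+\frac{h_j}{\sqrt3\|u_j^\star\|^2},\qquad u_{r+j}=(\gamma d)^{1/6}w_j .$$
The normalized columns are asymptotically orthonormal and have entries $O(\sqrt{\ell/d})$, so this matrix lies in $\mathcal F_k$. Its error is $L(h)+X+R$, where $X=\sqrt{\gamma d}\sum_jw_j^{\otimes3}$ is orthogonal to $L(h)$, and $R$ satisfies (9) with $\delta\asymp\sqrt d/\lambda$. The derivation of (11) therefore applies, and gives $J\ge(r+\gamma k-o(1))d$.

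Comparing with (12), every least-squares fit has $J(U)=(r+\gamma k+o(1))d$, $\dim W_0=k$, and
$$h_j=\zeta_j+o(\sqrt d),\qquad\|X\|_F^2=(\gamma k+o(1))d,\qquad k\rho(C)=I_k+o(1). \tag{13}$$
The last relation follows from (5) and the compactness of the set of cores. Theorem 3 now follows from (10).

Step 2 also shows that a matrix with fewer than $r$ columns has $J<-d\ell$. Together with Theorem 3, this proves Corollary 1. ∎

### 5.3 Proof of the distributional theory

So far we have used only the multilinear rank of $T$. The CP structure enters through the following lemma, proved in Appendix B.2.

**Lemma 4.** *Fix $n$ and let $S=\sum_{j\le n}c_j^{\otimes3}$ with $c_j\in\mathbb R^n$. If ${\sf Gram}(S)\to I_n$, then $c_1,\dots,c_n$ are asymptotically orthonormal. Moreover, the map $(c_j)\mapsto S$ has injective derivative at the standard basis.*

**Proof of Theorem 4.** Take $r=0$, and write $X=\|X\|_FC[Q]$. By (6) for $G$,
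$$2\langle G,X\rangle-\|X\|_F^2\le2(\mathcal E(C)+o(1))\sqrt d\,\|X\|_F-\|X\|_F^2\le(\gamma k+o(1))d .$$
Lemma 1 gives a sum of $k$ cubes that matches this bound. Hence every $X$ within $o(d)$ of the supremum has Gram matrix $\gamma d\,(I_k+o(1))$ in the basis $Q$. Lemma 4 gives the claim about its factors. In particular these factors are bounded, so the supremum is attained. ∎

**Proof of (3).** Write $\Pi u_j=U^\star a_j+(\gamma d)^{1/6}Qb_j$ with $a_j\in\mathbb R^r$ and $b_j\in\mathbb R^k$. Set $\tau:=(\sqrt d/\lambda)^{1/3}=o(1)$.

If $k\ge1$, then ${\rm tr}\,\rho(C)\to1$ by (13), so every block of $X$ with a mode in $V$ is $o(\sqrt d)$. If $k=0$, all of $X$ is $o(\sqrt d)$. The identity $\sum_j(\Pi u_j)^{\otimes3}=T^\star+X$ therefore reads
$$\sum_ja_j^{\otimes3}=\sum_{m\le r}e_m^{\otimes3}+o(\tau^3),\qquad\sum_ja_j\otimes a_j\otimes b_j=o(\tau^2),\qquad\sum_ja_j\otimes b_j\otimes b_j=o(\tau), \tag{14}$$
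together with ${\sf Gram}(\sum_jb_j^{\otimes3})\to I_k$.

By Lemma 4, the vectors $(a_j,b_j)$ are asymptotically orthonormal. Any subsequential limit $(c_j)$ obeys $\sum_j\langle c_j,e_m\rangle^3=1=\sum_j\langle c_j,e_m\rangle^2$ for $m\le r$, so $e_m$ is one of the $c_j$. After reordering, $(a_j,b_j)\to(e_j,0)$ for $j\le r$, and $a_j\to0$ for $j>r$.

Let $\beta_1:=\max_{j>r}\|a_j\|$ and $\beta_2:=\max_{j\le r}\|b_j\|$. The families $\{a_j\otimes a_j\}_{j\le r}$ and $\{b_j\otimes b_j\}_{j>r}$ are asymptotically orthonormal, so (14) gives
$$\beta_2\lesssim\beta_1^2+o(\tau^2),\qquad\beta_1\lesssim\beta_2^2+o(\tau).$$
Since $\beta_1\to0$, it follows that $\beta_1=o(\tau)$ and $\beta_2=o(\tau^2)$. The first relation in (14) and the injectivity in Lemma 4 now give $a_j=e_j+o(\tau^3)$ for $j\le r$. Hence
$$\Pi u_j=u_j^\star+o(\sqrt d/\lambda^{2/3})\quad(j\le r),\qquad\Pi u_{r+j}=(\gamma d)^{1/6}(Qb_{r+j}+o(1))\quad(j\le k).$$

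Apply $I+H$ and use $h_j=\zeta_j+o(\sqrt d)$. This proves (3), with $(w_j)$ an orthonormal basis of $W_0$ close to $(Qb_{r+j})$. The set of least-squares fits is therefore bounded as well as closed, and the infimum is attained. ∎

For later use, note that $X=\sqrt{\gamma d}\sum_jw_j^{\otimes3}+o(\sqrt d)$. By (6), (11) and (13),
$$\Delta=L(\zeta)+\sqrt{\gamma d}\sum_jw_j^{\otimes3}+o(\sqrt d),\qquad\sum_j\langle\xi,w_j^{\otimes3}\rangle=(k\sqrt\gamma+o(1))\sqrt d. \tag{15}$$

**Proof of (4).** Fix $\theta=(\theta',\theta'')\in\mathbb R^{r+k}$, $\epsilon>0$, and a deterministic $b$ with $\|b\|_\infty\le1$. Let $\mathcal B$ be the set of matrices $[h,Q]$ such that:

- $h$ has $r$ unit columns in $V^\perp$, and $Q=[q_1,\dots,q_k]\in\mathcal Q_k$;
- all entries are at most $\ell/\sqrt d$ in absolute value;
- $\mathcal D_{b,\theta}([h,Q])\ge\epsilon$.

Put $A(h,Q):=L(h)+\sum_jq_j^{\otimes3}$. In the Gaussian model,
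$$\langle G,A(h,Q)\rangle=\sum_j\langle g_j,h_j\rangle+\sum_j\langle G,q_j^{\otimes3}\rangle,\qquad g_j:=\sqrt3\,\Pi_{V^\perp}(G\times_1\bar u_j\times_2\bar u_j).$$
The $g_j$ are standard Gaussian vectors in $V^\perp$ with mutual correlations $o(1)$. They are independent of the restriction of $G$ to $V^\perp$.

Suppose that $\langle G,A(h,Q)\rangle\ge(r+k\sqrt\gamma-\eta)\sqrt d$. By Fact 1 and $\|g_j\|=(1+o(1))\sqrt d$, we then have $\|\sqrt d\,h_j-g_j\|^2\le(2\eta+o(1))d$, and the cubic sum is at least $(k\sqrt\gamma-\eta-o(1))\sqrt d$. Replacing $\sqrt d\,h$ by $g=[g_j]$ changes $\mathcal D_{b,\theta}$ by $O(\sqrt\eta)+o(1)$.

Condition on $g$, and apply Theorem 5(b) with core $k^{-1/2}\sum_je_{r+j}^{\otimes3}$, weights $b_i{\sf e}(g_{i,:}\theta')$, frequency $\theta''$ and tolerance $\epsilon/2$. (This step is absent if $k=0$.) Combined with the law of large numbers for $g$, it gives $\mathcal D_{b,\theta}([h,Q])<\epsilon$ when $\eta$ is a small enough constant.

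Thus $\sup_{\mathcal B}\langle G,A\rangle\le(r+k\sqrt\gamma-\eta)\sqrt d$ with high probability. By Lemma 2 the same holds for $\xi$, with $\eta/2$. On the other hand, take $h_j=\Pi_{V^\perp}\zeta_j/\|\Pi_{V^\perp}\zeta_j\|$ and $q_j=w_j$. By Lemma 3(iv) and (15), this pair satisfies the first two conditions and has $\langle\xi,A\rangle=(r+k\sqrt\gamma+o(1))\sqrt d$. It must therefore violate the third.

Choose $b_i={\sf e}(\langle\theta_0,x_i\rangle)$ for arbitrary fixed $\theta_0$. We have shown that the characteristic functions of the two measures in (4) differ by $o(1)$ at each point. Both measures have bounded second moments, so Lévy's continuity theorem, applied along subsequences, gives (4). ∎

### 5.4 Proof of the coverage formulas

**Lemma 5.** *Let $\Lambda:={\rm diag}(\|u_j\|^2)_{j\le r+k}$. With high probability, every least-squares fit obeys $d^{-1}\sum_i\|3\Lambda\Sigma_i\Lambda-I\|=o(1)$.*

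The proof is in Appendix B.3. By Lemma 5 and (3), the studentized error $(u_{j,i}-u^\star_{j,i})/\sqrt{(\Sigma_i)_{jj}}$ equals $\zeta_{j,i}+o(1)$ for all but $o(d)$ indices $i$. Theorem 2(a) follows from (4).

Write $\mathbf w_i:=(\sqrt d\,w_{j,i})_{j\le k}$. By (3), (15) and Lemma 5, all but $o(d^3)$ triples obey
$$\sqrt3\,d\,\Delta_{\mathbf i}=\sum_{j\le r}\sum_{\rm cyclic}\zeta_{j,i_1}x_{i_2,j}x_{i_3,j}+\sqrt{3\gamma}\sum_{j\le k}\mathbf w_{i_1,j}\mathbf w_{i_2,j}\mathbf w_{i_3,j}+o(1),$$
$$3d^2v_{\mathbf i}=\omega(x_{i_1},x_{i_2},x_{i_3})+\omega(\mathbf w_{i_1},\mathbf w_{i_2},\mathbf w_{i_3})+o(1).$$
Pass to a subsequence along which the empirical law of the $x_i$ converges, and apply (4) to three independent uniform indices. In the limit, given the three true rows, the first sum is centered Gaussian with variance $\omega(x_{i_1},x_{i_2},x_{i_3})$. The three vectors $\mathbf w$ are independent standard Gaussians, independent of that sum. For $k\ge1$ the boundary of the coverage event has limiting probability zero. This proves Theorem 2(b). ∎

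## 6 Discussions

Overspecifying the rank leaves the true factors intact and adds $\gamma d$ effective parameters for each spare component. Our results have three main limitations.

First, they concern the global incoherent minimizer, which is not known to be computable in polynomial time. A gradient method may stop at the threshold energy of the spin glass [ABC13], which would replace $\gamma$ by $8/3$. We have not proved this.

Second, the coverage statements are averages over coordinates. A guarantee for every coordinate would need an entrywise version of (3).

Third, we have assumed equal noise variances. A structured variance profile changes the spin glass, and it would be interesting to know whether it can make splitting the better option.

## A Proofs for Gaussian tensors

### A.1 A lower-tail bound

**Lemma 6.** *Let $g$ be a standard Gaussian vector. Let $\mu$ be a compactly supported probability measure with $\iint(1+|\langle v,v'\rangle|)e^{\langle v,v'\rangle}\,d\mu\,d\mu\le K$. Then $Z:=\int e^{\langle g,v\rangle-\|v\|^2/2}d\mu(v)$ obeys $\mathbb P\{\log Z\le-s\}\le K'e^{-s^2/K'}$ for all $s>0$, where $K'$ depends only on $K$.*

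*Proof.* We have $\mathbb EZ=1$, $\mathbb EZ^2\le K$ and $\mathbb E\|\nabla Z\|^2\le K$. By the Paley–Zygmund and Markov inequalities, the set $\mathcal S:=\{Z\ge1/2,\ \|\nabla Z\|\le3K\}$ has probability at least $1/(8K)$. Since $\log Z$ is convex, $\log Z(g)\ge-\log2-6K\,{\rm dist}(g,\mathcal S)$. Gaussian concentration of the distance finishes the proof. ∎

### A.2 Proof of Theorem 5

We show that a large value at $Q$ forces a large exponential integral over a band around $Q$. We then compare it with the expected integral over all bands.

**Step 1: the bands.** Put $y:=y_0\sqrt k$ and $\rho:=\rho(C)$. Let $\Gamma$ have the same eigenvectors as $\rho$, with eigenvalues $1/(z\max\{1,t_a\})$. Then
$$\|\Gamma\|\le\frac1z,\qquad\|\Gamma^{1/2}\rho\,\Gamma^{1/2}\|\le\frac1{zk},\qquad y\,\mathcal E(C)=\frac{y^2}2\big(1+3\,{\rm tr}(\rho\Gamma)\big)+\frac12\log\det(I+\Gamma^{-1}). \tag{16}$$
For a $k\times k$ matrix $\Theta$, let $A_\Theta:=0_r\oplus\Gamma^{1/2}\Theta\Gamma^{1/2}$ and
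$$\kappa(\Theta):=\big\langle C,\big(A_\Theta\otimes A_\Theta\otimes(3I+A_\Theta)\big)C\big\rangle .$$
By (16), applying $A_\Theta$ or $A_\Theta^\top$ to one mode of $C$ gives a tensor of squared norm at most $\|\Theta\|_F^2/(z^2k)$. If $\|\Theta\|\le1+o(1)$, the Cauchy–Schwarz inequality and $z>1.8$ therefore give
$$y^2|\kappa(\Theta)|\le\frac{3+1/z+o(1)}{3(1+z)}\|\Theta\|_F^2\le0.43\,\|\Theta\|_F^2. \tag{17}$$
What matters below is that $0.43<1/2$.

Let $\mathcal Q\subseteq\mathcal Q_k$ be nonempty and deterministic, and let $\mathcal Q'\subseteq\mathcal Q$ be a $1/d$-net of size $e^{O(d\ell)}$. Let $\Xi\in\mathbb R^{d\times k}$ have independent $\mathcal N(0,1/d)$ entries. For $Q\in\mathcal Q'$ define
$$\mathcal T_Q:=\big\{\Xi:\ \|\Xi^\top\Xi-I\|\le d^{-1/4},\ \|[B,Q]^\top\Xi\|\le d^{-1/4}\big\}.$$
This set is symmetric under $\Xi\mapsto-\Xi$ and has probability $1-o(1)$, uniformly in $Q$.

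**Step 2: every band is heavy.** Fix $Q\in\mathcal Q'$, and let $P$ project onto the orthogonal complement of the range of $[B,Q]$. Write
$$C[Q+P\Xi\Gamma^{1/2}]=C[Q]+C_1(\Xi)+C_2(\Xi),$$
where $C_1$ is linear in $\Xi$ and $C_2$ collects the quadratic and cubic terms. The terms of $C_1$ have exactly one mode in the range of $P$, and those of $C_2$ have at least two. Hence the processes $\langle G,C_1(\cdot)\rangle$ and $\langle G,C_2(\cdot)\rangle$ are independent. Moreover,
$$\langle C_2(\Xi),C_2(\Xi')\rangle=\kappa(\Xi^\top P\Xi').$$

Condition on the first process. The event $\mathcal T_Q\cap\{\langle G,C_1(\Xi)\rangle\ge0\}$ has $\Xi$-probability at least $1/3$. Let $\mu$ be the law of $v=y\sqrt d\,C_2(\Xi)$ given this event.

For fixed $\Xi\in\mathcal T_Q$ and an unconditioned copy $\Xi'$, the matrix $\sqrt d\,\Xi^\top P\Xi'$ is centered Gaussian with covariance at most $(1+o(1))I$. Thus $\mathbb E_{\Xi'}\exp(0.45\,d\,\|\Xi^\top P\Xi'\|_F^2)=O(1)$. By (17), Lemma 6 applies with $K=O(1)$.

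On the support of $\mu$ we have $\|v\|^2=y^2d(\kappa(I)+o(1))$. Take $s=d^{3/4}$ in Lemma 6 and a union bound over $\mathcal Q'$. Outside an event of probability $e^{-cd^{3/2}}$, every $Q\in\mathcal Q'$ obeys
$$\log\mathbb E_\Xi\Big[\mathbb 1_{\mathcal T_Q}\,e^{y\sqrt d\,\langle G,C[Q+P\Xi\Gamma^{1/2}]\rangle}\Big]\ge y\sqrt d\,\langle G,C[Q]\rangle+\frac{y^2d}2\kappa(I)-o(d). \tag{18}$$

We also assume $\|G\|\le K_0\sqrt d$, which fails with probability at most $e^{-yd}$ for a suitable constant $K_0$. Since $\|\Xi-P\Xi\|\le d^{-1/4}$ on $\mathcal T_Q$, we may then delete $P$ from (18).

**Step 3: the total weight.** Let $\pi$ be the law of a $d\times k$ matrix with independent $\mathcal N(0,(I+\Gamma)/d)$ rows. Define
$$\mathcal Y:=\{Q+\Xi\Gamma^{1/2}:Q\in\mathcal Q',\ \Xi\in\mathcal T_Q\},\qquad\mathcal Z:=\int_{\mathcal Y}e^{y\sqrt d\,\langle G,C[Y]\rangle}\,d\pi(Y).$$
The set $\mathcal Y$ is deterministic. On it, $Y^\top Y=I+\Gamma+o(1)$ and $B^\top Y=o(1)$, so
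$$\|C[Y]\|_F^2=1+3\,{\rm tr}(\rho\Gamma)+\kappa(I)+o(1).$$
Consequently,
$$\log\mathbb E\mathcal Z\le\log\pi(\mathcal Y)+\frac{y^2d}2\big(1+3\,{\rm tr}(\rho\Gamma)+\kappa(I)\big)+o(d).$$

For $\Xi\in\mathcal T_Q$, the log-density of $\pi$ relative to the law of $Y=Q+\Xi\Gamma^{1/2}$ is
$$-\frac d2\Big(\log\det(I+\Gamma^{-1})+{\rm tr}\big((I+\Gamma)^{-1}Y^\top Y\big)-\|\Xi\|_F^2\Big)=-\frac d2\log\det(I+\Gamma^{-1})+o(d).$$
Hence (18) gives, for every $Q\in\mathcal Q'$,
$$\log\mathcal Z\ge y\sqrt d\,\langle G,C[Q]\rangle+\frac{y^2d}2\kappa(I)-\frac d2\log\det(I+\Gamma^{-1})-o(d).$$

By Markov's inequality, $\mathcal Z\le e^{ytd}\,\mathbb E\mathcal Z$ with probability at least $1-e^{-ytd}$. The terms in $\kappa(I)$ cancel. Using (16), and the bound on $\|G\|$ to pass from the net to $\mathcal Q$, we obtain
$$\frac1{\sqrt d}\sup_{Q\in\mathcal Q}\langle G,C[Q]\rangle\le\mathcal E(C)+t+\frac{\log\pi(\mathcal Y)}{yd}+o(1) \tag{19}$$
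with probability at least $1-3e^{-ytd}$, for each fixed $t\in(0,1)$. Taking $\mathcal Q=\mathcal Q_k$ proves (a).

**Step 4: atypical frames.** For (b), take $\mathcal Q=\{Q\in\mathcal Q_k:\mathcal D_{b,\theta}(Q)\ge\epsilon\}$. Add to the definition of $\mathcal T_Q$ the requirement that, for both signs,
$$\Big|\frac1d\sum_ib_i\,{\sf e}(\sqrt d\,Q_{i,:}\theta)\Big\{{\sf e}(\pm\sqrt d\,\Xi_{i,:}\Gamma^{1/2}\theta)-e^{-\theta^\top\Gamma\theta/2}\Big\}\Big|\le d^{-1/4}.$$
The set stays symmetric, and still has probability $1-o(1)$ by Chebyshev's inequality. So (19) remains valid. Every $Y\in\mathcal Y$ now satisfies
$$\Big|\frac1d\sum_ib_i\Big\{{\sf e}(\sqrt d\,Y_{i,:}\theta)-e^{-\theta^\top(I+\Gamma)\theta/2}\Big\}\Big|\ge\epsilon\,e^{-\theta^\top\Gamma\theta/2}-d^{-1/4}.$$
Under $\pi$ the summands are independent, bounded and centered. Hoeffding's inequality gives $\pi(\mathcal Y)\le e^{-cd}$, with $c>0$ independent of $b$. Taking $t$ small in (19) proves (b). ∎

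### A.3 Proof of Lemma 1

Ehrhard's inequality [Ehr83] implies that $\psi(s):=\Phi^{-1}(\mathbb P\{\|G\|\le s\})$ is concave. It vanishes at the median $m_d$, which is $(\sqrt\gamma+o(1))\sqrt d$ by Fact 1.

Fix $t\in(0,1)$. Theorem 5(a), with $r=0$ and $k=1$, gives $\psi(m_d+2t\sqrt d)\ge\sqrt{y_0td}$ for large $d$. By concavity, $\psi(m_d-\epsilon\sqrt d)\le-\frac\epsilon2\sqrt{y_0d/t}$ for fixed $\epsilon\in(0,1)$. Since $t$ is arbitrary,
$$d^{-1}\log\mathbb P\{\|G\|\le m_d-\epsilon\sqrt d\}\to-\infty .$$

The restriction of $G$ to a fixed subspace is a Gaussian tensor of the same kind. For fixed $j$, the subspaces of codimension $j$ have an $\epsilon$-net of size $e^{O(d)}$. Take a union bound and use $\|G\|\lesssim\sqrt d$. With high probability, every such subspace contains a unit vector $w$ with $\langle G,w^{\otimes3}\rangle\ge(\sqrt\gamma-O(\epsilon))\sqrt d$.

Let $\epsilon\to0$ slowly, and choose each $w_j$ orthogonal to $V$ and to its predecessors. Make this choice after rotating $G$ by an independent uniform orthogonal transformation of $V^\perp$, and then rotate back. The resulting $Q$ is uniform on $\mathcal Q_k$, so $\|Q\|_{2,\infty}\lesssim\sqrt{\ell/d}$ with high probability. ∎

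### A.4 Proof of Lemma 2

Replace $\mathcal A$ by a $d^{-2}$-net of size $e^{O(d\ell)}$. Since $\mathbb E\|\xi\|_F^2+\mathbb E\|G\|_F^2\lesssim d^3$, this changes $S$ by $o(1)$ in probability. With $\beta:=\sqrt d\,\ell^2$, the function
$$F(\cdot):=(\beta\sqrt d)^{-1}\log\sum_Ae^{\beta\langle\cdot,A\rangle}$$
is within $O(1/\ell)$ of $S$.

Let $\psi$ be a fixed smooth step function. For $m\le3$, the $m$-th derivative of $\psi\circ F$ in any one independent entry is $O(d^{-1/2}\beta^{m-1}(\ell^3d^{-3/2})^m)$.

Replace the independent entries of $\xi$ by those of $G$ one at a time. All entries are centered and have absolute third moments $O(p^{-1/2})$. Entries with three distinct indices have variance $1/6$ in both tensors. The remaining $O(d^2)$ entries have bounded variances. Taylor's theorem gives
$$|\mathbb E\psi(F(\xi))-\mathbb E\psi(F(G))|\lesssim\frac{\ell^{13}}{d\sqrt p}+\frac{\ell^8}d=o(1).\qquad∎$$

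## B Proof of auxiliary lemmas

### B.1 Proof of Lemma 3

Symmetric tensors of unit Frobenius norm and bounded multilinear rank have a $d^{-10}$-net of size $e^{O(d\ell)}$. On this net, (i) follows from Bernstein's inequality and a union bound. Given $\Omega$, the variable $\langle\xi,A\rangle$ has sub-Gaussian norm $O(\|A\|_\Omega)$, which gives (ii) on the net. The rounding errors are absorbed because unit tensors have $\|A\|_\infty\ge d^{-3/2}$, while $p\ge d^{-3/2}$ and $\|\xi\|_F\le d^2$ with high probability.

The fiber bound in (iii) is Chernoff's inequality. On the fixed space $\{L(h):h\in(V^\perp)^r\}$, the form $\|\cdot\|_\Omega^2$ is a sum of independent rank-one forms, with total mean $\|\cdot\|_F^2$. By (7), each has norm $O(1/(d^2p))=o(1/\ell)$. The matrix Chernoff inequality [Tro12] gives the rest of (iii).

For (iv), each $\zeta_{j,i}$ is a sum of independent centered terms, with variance $1+o(1)$ and bounded fourth moment. Bernstein's inequality bounds $\|\zeta_j\|_\infty$, and $\mathbb E\|\Pi_V\zeta_j\|^2=O(1)$. Two coordinates $i\ne i'$ share only the fiber $(i,i',\cdot)$, whose contribution has fourth moment $O(d^{-2}+(d^3p)^{-1})$. Hence ${\rm Cov}(\zeta_{j,i}^2,\zeta_{j,i'}^2)=o(1)$, and Chebyshev's inequality gives $\|\zeta_j\|^2=(1+o(1))d$. ∎

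### B.2 Proof of Lemma 4

Let $\mathcal I:=\sum_je_j^{\otimes3}$. The derivative at the standard basis in the direction of a matrix $M$ is
$$M\cdot\mathcal I:=(M\otimes I\otimes I+I\otimes M\otimes I+I\otimes I\otimes M)\,\mathcal I .$$
Its $(j,j,j)$ entry is $3M_{jj}$, and its $(i,j,j)$ entry is $M_{ij}$ for $i\ne j$. This proves injectivity.

The first claim is trivial for $n=1$, so let $n\ge2$. The matrix $[c_1,\dots,c_n]$ is eventually invertible. Write it as $aOe^{sM}$, where $a>0$, $O$ is orthogonal, $s\ge0$, and $M$ is symmetric and traceless with $\|M\|_F=1$. By orthogonal invariance we may take $O=I$.

Put $S_t:=(e^{tM})^{\otimes3}\mathcal I$ and $\psi_M(t):=\log\|S_t\|_F^2$. This is the logarithm of a positive combination of exponentials, so it is convex. Direct calculation gives
$$\psi_M'(t)=\frac{6\,{\rm tr}(M\,{\sf Gram}(S_t))}{\|S_t\|_F^2},\qquad\psi_M'(0)=0,\qquad\psi_M''(0)=\frac4n\|M\cdot\mathcal I\|_F^2>0 .$$
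By compactness, $\min_M\psi_M'(\epsilon)>0$ for every $\epsilon>0$. The hypothesis gives $\psi_M'(s)\to0$, so $s\to0$. Finally, $\|S\|_F^2\to n$ gives $a\to1$. ∎

### B.3 Proof of Lemma 5

By (3), the unit vectors $\hat u_j:=u_j/\|u_j\|$ are asymptotically orthonormal, and so are the columns of $\widetilde U\Lambda^{-1}$. Recall that $2\sigma^2/p=1/3$. It therefore suffices to prove
$$\frac1d\sum_i\Big|\sum_{a,b}\Big(\frac{\chi_{i,a,b}(E-\Delta)^2_{i,a,b}}{p\sigma^2}-1\Big)c_ac_b\Big|=o(1)$$
for each entrywise product $c=\hat u_j\odot\hat u_m$. These vectors obey $\|c\|_\infty\le\ell^2/d$.

Deleting $\Delta$ changes the left side by at most
$$\frac{\ell^4}{d^3\sigma^2}\big(2\|E\|_\Omega\|\Delta\|_\Omega+\|\Delta\|_\Omega^2\big)\lesssim\frac{\ell^4}{d\sqrt p}=o(1),$$
since $\|E\|_\Omega\lesssim\sigma d^{3/2}$ with high probability and $\|\Delta\|_\Omega\lesssim\sigma\sqrt{d/p}$ by (10) and (13).

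Now write the sum of absolute values as a maximum over $2^d$ sign vectors, and take a $d^{-10}$-net of $\{c:\|c\|_\infty\le\ell^2/d\}$. There are $e^{O(d\ell)}$ choices in all. Each gives a sum of the independent centered variables $\chi_{\mathbf i}E_{\mathbf i}^2/(p\sigma^2)-1$, with coefficients $O(\ell^4/d^3)$. Bernstein's inequality bounds all these sums simultaneously by
$$O\Big(\sqrt{\frac{\ell^9}{d^2p}}+\frac{\ell^5}{d^2p}\Big)=o(1).\qquad∎$$
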